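\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\begin{document}

\title{\Large\bf Electoral Competition under Best-Worst Rules\\ with Several Positive and Negative Votes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study pure-strategy equilibria of the Hotelling-Downs model with $m$ score-maximising candidates, when each voter gives a point to each of the $k$ nearest candidates and deducts $c$ points from each of the $l$ furthest. For $l\leq k$ and any atomless electorate with full support on an interval, we characterise the nonconvergent equilibria. This extends the theorem of Cahan and Slinko for $k=l=1$ and uniform voters. For $l\leq k$, such equilibria require $m\geq 2k+2$ and $cl<k$. We prove that these two conditions are also sufficient for the uniform electorate; for every electorate as above if $c\geq1$; for every log-concave density if $k\geq20$, or if $k\geq 5$ and $m\geq 80$; and for every positive continuous density if $k\geq3$ and $m$ is large enough. Finally, for uniform voters and any fixed $k$ and $l$, some weight $c>0$ supports nonconvergent equilibria for all large $m$ if and only if either $l\leq k$, or $k\geq2$ and $l\geq k+2$.
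\end{abstract}

\section{Introduction}
\label{intro}

In the spatial model of \citet{hotelling} and \citet{downs}, candidates choose platforms on a line and voters rank them by distance. Where the candidates settle depends on the ballot. Under a best-worst rule, a voter gives one point to her favourite and deducts $c$ points from the candidate she likes least. \citet{cs} characterised the nonconvergent equilibria of these rules for a uniform electorate. With at least four candidates, such equilibria exist exactly when $c<1$, and they are plurality equilibria contracted towards the median. A negative vote thus moderates the platforms while still leaving voters a choice.

This conclusion depends heavily on uniformity. \citet{bb} have recently shown that, for $c<1$, a strictly single-peaked electorate admits no equilibrium with three or more candidates. They also show that a piecewise strictly monotone density supports at most twice as many candidates as it has peaks.

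We show that the obstacle comes from having a single positive vote. We give each voter $k$ positive votes and $l$ negative votes of weight $c$. For $l\leq k$ and any atomless electorate with full support, Theorem~\ref{char} characterises the nonconvergent equilibria. In all of them, more than a fraction $cl/k$ of the voters lie beyond the outermost candidates. Our main result, Theorem~\ref{exist}, concerns existence. For $l\leq k$, a nonconvergent equilibrium with $m$ candidates requires
\begin{equation}\label{threshold}
m\geq 2k+2\qquad\text{and}\qquad cl<k .
\end{equation}
The second inequality says that the negative votes on a ballot together weigh less than the positive ones. These conditions are also sufficient in each of the following cases:
\begin{itemize}
\item the electorate is uniform;
\item $c\geq1$;
\item the density is log-concave, and either $k\geq20$, or $k\geq5$ and $m\geq80$;
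\item the density is positive and continuous, $k\geq3$, and $m$ is large enough, depending on the density and the ballot.
\end{itemize}
The last case extends to two positive votes and one negative vote of positive weight. We show that it extends to no other ballot with $l\leq k\leq2$.

When negative votes outnumber positive ones, existence is not monotone in their number. If $l=k+1$ and $c>0$, no electorate supports a nonconvergent equilibrium with more than $2k+2+4k^2/c$ candidates. If $k\geq2$ and $l\geq k+2$, however, the uniform electorate supports one for all large $m$ and a whole interval of weights (Theorem~\ref{more}).

Section~\ref{rellit} discusses earlier work and Section~\ref{model} sets up the model. Section~\ref{results} contains the results and Section~\ref{conclusion} concludes. Four lemmata are proved in the Appendix.

\section{Related literature}
\label{rellit}

The equilibria of plurality with uniform voters are described by \citet{el} and \citet{dks}. \citet{cox87} finds the convergent equilibria of every scoring rule. Our starting point is Theorem~4.3 of \citet{cs}, which covers $k=l=1$ and uniform voters. We refer throughout to their preprint. As we recall it, the journal version also raises ballots with several votes of each sign among its extensions, and we do not claim the class of rules as new. Such ballots are also considered, for two-member districts, by \citet{gregor}.

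\citet{bb} keep $k=l=1$ and allow general densities. Besides the nonexistence results mentioned above, they give necessary conditions for any number of candidates and an exact existence condition for four. They also show that at least a fraction $c$ of the voters lie beyond the outermost candidates. Corollary~\ref{structure} extends that bound.

\citet{cms} study general scoring rules with uniform voters. They prove that $k$ equal top scores force more than $k$ candidates onto each outermost position, and our Lemma~\ref{ends} adapts their argument to other electorates. For certain rules they construct equilibria with evenly spread clusters, with two symmetric clusters, and with very unequal clusters. Our constructions use all three shapes.

Several positive votes without negative ones are studied by \citet{cox90} and \citet{xefteris}. We claim no novelty for the bounds on cluster sizes when $c=0$. The idea that a second positive vote restores stability is due to Xefteris, who proves existence for every $k\geq2$ and a class of electorates containing the log-concave ones. In his model candidates aim to win and decide whether to enter, and the existence result rests on equilibria with two occupied positions. Here the number of candidates is given and they maximise their scores. Two positions then do not suffice in general: for $l=k$, an equilibrium needs at least $m/(2k)$ of them.

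Finally, \citet{fournier} obtains approximate plurality equilibria for many players by exploiting the fact that a regular density is locally almost constant. We use the same fact in Theorem~\ref{exist}(d), where the additional votes leave enough slack to make the equilibria exact.

\section{The model}
\label{model}

A unit mass of voters is distributed on $[0,1]$. The distribution function $F$ is continuous and strictly increasing, with $F(0)=0$ and $F(1)=1$. We call $F$ the \emph{electorate}, and the $F$-measure of a set its \emph{mass}. Each of $m$ candidates chooses a position in $[0,1]$. Voters rank the candidates by distance and break ties by fair lottery.

A rule is a quadruple $s=(k,l,c,m)$ with integers $k,l\geq1$ and $m\geq k+l$, and a real weight $c\geq0$. Its score vector is
\[
(\underbrace{1,\ldots,1}_{k},\,0,\ldots,0,\,\underbrace{-c,\ldots,-c}_{l}).
\]
The case $k=l=1$ gives the usual best-worst rules, and $c=0$ gives $k$-approval. Candidate $j$ maximises her expected total score $v_j(x)$ at the profile $x$. The scores always sum to $k-cl$. A pure-strategy Nash equilibrium is \emph{convergent} (a CNE) if all candidates share one position, and \emph{nonconvergent} (an NCNE) otherwise.

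We number the candidates so that $x_1\leq\cdots\leq x_m$. The distinct occupied positions are $x^1<\cdots<x^q$, and the $n_i$ candidates at $x^i$ form \emph{cluster} $i$. We write $V_i$ for the total score of cluster $i$, and put
\[
w=\min_i\frac{V_i}{n_i},\qquad \mu=\frac{x^1+x^q}{2},\qquad \rho=1-F(\mu),\qquad \gamma=\frac{cl}{k}.
\]
Thus $w$ is the lowest score, and $\rho$ is the mass of voters for whom $x^1$ is the furthest occupied position. We ignore the finitely many ideal points that are equidistant from two distinct positions.

Two elementary facts will be used repeatedly.
\begin{itemize}
\item[(P)] A cluster of $n$ candidates receives $\min\{n,\max\{k-d,0\}\}$ positive votes from a voter who has $d$ candidates strictly closer to her.
\item[(N)] If $q\geq2$ and $n_1,n_q\geq l$, all negative votes go to the two end clusters, which lose $cl\rho$ and $cl(1-\rho)$ points respectively.
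\end{itemize}

\section{Results}
\label{results}

We first record the convergent equilibria, which are known.

\begin{prop}[\citealp{cox87}]\label{CNE}
The rule $s=(k,l,c,m)$ admits a CNE if and only if $c(m-2l)\geq m-2k$.
\end{prop}

\begin{proof}
At a common position $z$ everyone scores $(k-cl)/m$. This is not an equilibrium if $z\in\{0,1\}$. Otherwise, the suprema of the scores available to the left and to the right of $z$ are $F(z)-c(1-F(z))$ and $1-F(z)-cF(z)$. The larger of the two is minimised at the median, where it equals $(1-c)/2$. So a CNE exists if and only if $(1-c)/2\leq(k-cl)/m$.
\end{proof}

Now let $l\leq k$, and consider a nonconvergent profile with $n_1,n_q\geq k+1$. For $t\in[x^1,x^q]$, let $E(t)$ be the score that an additional candidate would obtain at $t$, each voter still casting $k$ positive and $l$ negative votes. By (P) and (N),
\begin{equation}\label{Egap}
E(t)=F\Big(\frac{t+x_{j+k}}2\Big)-F\Big(\frac{t+x_{j-k+1}}2\Big)>0\qquad\text{if } x_j<t<x_{j+1}.
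\end{equation}
At an occupied position, $E(x^i)=(V_i+D_i)/(n_i+1)$, where $D_i$ is the mass of voters who rank all of cluster $i$ in their first $k-1$ places. Thus $D_i=0$ if $n_i\geq k$. If $n_i<k$ and the cluster consists of candidates $a,\ldots,b$, then
\begin{equation}\label{D}
D_i=F\Big(\frac{x^i+x_{a+k-1}}2\Big)-F\Big(\frac{x^i+x_{b-k+1}}2\Big).
\end{equation}
We write $E(x^{i+})$ and $E(x^{i-})$ for the one-sided limits of $E$ at $x^i$.

Call a move by candidate $j$ to $t\neq x_j$ \emph{short} if the interval from $x_j$ (included) to $t$ (excluded) contains at most $k$ candidates, counting $j$ herself. A short move starts from an interior cluster with at most $k$ members and ends in $[x^1,x^q]$. It earns $E_{-j}(t)$, where $E_{-j}$ is the function $E$ of the profile with $j$ deleted.

The following theorem shows that, apart from short moves, all incentives are governed by the single number $w$.

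\begin{thm}\label{char}
Let $l\leq k$ and let $F$ be any electorate. A nonconvergent profile $x$ is an NCNE if and only if the following conditions hold:
\begin{itemize}
\item[(i)] $n_1\geq k+1$ and $n_q\geq k+1$;
\item[(ii)] $F(x^1)\leq w+c\rho$ and $1-F(x^q)\leq w+c(1-\rho)$;
\item[(iii)] $E(t)\leq w$ at every unoccupied $t\in(x^1,x^q)$;
\item[(iv)] $V_i+D_i\leq(n_i+1)w$ for every cluster $i$;
\item[(v)] $E_{-j}(t)\leq v_j(x)$ for every short move of a candidate $j$ to a point $t$.
\end{itemize}
If every cluster has at least $k+1$ members, then (i) and (v) hold automatically and every $D_i$ is zero.
\end{thm}

\begin{proof}
Condition (i) is necessary by Lemma~\ref{ends}, so we assume it from now on. After any one candidate moves, at least $k\geq l$ candidates remain at each of $x^1$ and $x^q$.

A move to $t<x^1$ therefore earns
\[
F\Big(\frac{t+x^1}2\Big)-c\Big(1-F\Big(\frac{t+x^q}2\Big)\Big),
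\]
whoever makes it. This increases to $F(x^1)-c\rho$ as $t$ increases to $x^1$. Symmetrically, the supremum over $t>x^q$ is $1-F(x^q)-c(1-\rho)$.

Next suppose that $j$ moves to $t\in[x^1,x^q]$, with $t\neq x_j$. By (N), she receives the same negative votes as an additional candidate at $t$ would. By (P), she receives at least as many positive votes, since she faces one rival fewer. So she earns at least $E(t)$. If the move is not short, she earns exactly $E(t)$. Indeed, for a voter who prefers $t$ to $x_j$, the missing rival does not affect the number $d$ in (P). A voter who prefers $x_j$ to $t$ also prefers to $t$ the $k$ or more candidates who remain in the interval from $x_j$ to $t$, so she gives no positive vote to $t$ in either case.

Sufficiency follows. By (ii)--(iv), a move that is not short earns at most $w$, and (v) covers the short moves.

For necessity, (v) is immediate. Take a candidate whose score is $w$. Her moves to unoccupied points of $(x^1,x^q)$ give (iii), and hence $w>0$. Her moves outside $[x^1,x^q]$ give (ii); if $x^1=0$ or $x^q=1$, the corresponding inequality holds because $w>0$. Her moves to the other clusters give (iv) for those clusters. For her own cluster $i$ we have $V_i=n_iw$, so we need $D_i\leq w$. Either $D_i=0$, or the cluster is interior and \eqref{Egap}, \eqref{D} and (iii) give $D_i\leq E(x^{i+})\leq w$.
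\end{proof}

For uniform voters, \eqref{Egap} equals $(x_{j+k}-x_{j-k+1})/2$ throughout the gap, and the scores are affine in the ordered positions by Lemma~\ref{block}. Once the cluster sizes are fixed, the theorem is then a finite system of linear inequalities.

\begin{cor}\label{structure}
Let $l\leq k$. For any electorate, every NCNE has the following properties.
\begin{itemize}
\item[(a)] Interior clusters have at most $2k$ members. If $l=k$ or $c=0$, so do the end clusters.
\item[(b)] If a cluster $i<q$ covered by (a) has exactly $2k$ members, then $E(x^{i+})=w$.
\item[(c)] $F(x^q)-F(x^1)<1-cl/k$.
\end{itemize}
\end{cor}

\begin{proof}
Let $P_i^L$ and $P_i^R$ be the masses of the voters to the left and to the right of $x^i$ who give cluster $i$ at least one positive vote. If $i<q$ and $b$ is the last member of the cluster, then
\[
P_i^R=F\Big(\frac{x^i+x_{b+k}}2\Big)-F(x^i)\leq E(x^{i+})\leq w .
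\]
Likewise $P_i^L\leq E(x^{i-})\leq w$ for $i>1$. Hence an interior cluster satisfies
\begin{equation}\label{interior}
n_iw\leq V_i\leq k(P_i^L+P_i^R)\leq 2kw .
\end{equation}
For the left end cluster, condition (ii) gives
\begin{equation}\label{end}
n_1w\leq V_1\leq k\big(F(x^1)+P_1^R\big)-cl\rho\leq 2kw+c(k-l)\rho ,
\end{equation}
and the right end is symmetric. Since $w>0$, we obtain (a), and the case of equality gives (b).

As $n_1\geq k+1$ and $P_1^R\leq w$, \eqref{end} also gives $kF(x^1)\geq cl\rho+w$. Symmetrically, $k(1-F(x^q))\geq cl(1-\rho)+w$. Adding these proves (c).
\end{proof}

When $k=l=1$, the end clusters are pairs, and \eqref{interior} and \eqref{end} are equalities at every pair. For uniform voters this forces $\rho=1/2$ and $x^1=1-x^q=w+c/2$, and it gives length $w$ to every other half-electorate of a pair. These are the equalities in the theorem of \citet{cs}. For $k\geq2$ there are cluster sizes from $k+1$ to $2k-1$, which force no equality. Our main result exploits this freedom.

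\begin{thm}\label{exist}
Let $l\leq k$. For any electorate, the rule $s=(k,l,c,m)$ admits an NCNE only if $m\geq2k+2$ and $cl<k$. These two conditions are also sufficient in each of the following cases:
\begin{itemize}
\item[(a)] $F$ is uniform;
\item[(b)] $c\geq1$;
\item[(c)] $F$ has a log-concave density, and either $k\geq20$, or $k\geq5$ and $m\geq80$;
\item[(d)] $F$ has a density that is positive and continuous on $[0,1]$, $m$ exceeds a bound depending on $F,k,l,c$, and one of the following holds: $k\geq3$; or $k=2$, $l=1$ and $c>0$; or $k=2$ and $3$ divides $m$.
\end{itemize}
\end{thm}

\begin{proof}
Necessity follows from Theorem~\ref{char}(i) and Corollary~\ref{structure}(c). Assume \eqref{threshold}, so that $\gamma<1$. Note that $\gamma\leq c$.

In the profiles that we construct, every cluster has at least $k+1$ members. Only (ii)--(iv) then need checking, with $D_i=0$. For such a profile, let $M_i$ be the mass of voters whose nearest position is $x^i$. Then
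\begin{equation}\label{big}
V_1=kM_1-cl\rho,\qquad V_q=kM_q-cl(1-\rho),\qquad V_i=kM_i\quad(1<i<q).
\end{equation}
For $x^i<t<x^{i+1}$, the value $E(t)$ is the mass of $[(x^i+t)/2,(t+x^{i+1})/2]$. This is a subinterval of $[x^i,x^{i+1}]$ of half its length. We call every such subinterval a \emph{window} of gap $i$.

\medskip
(a) For $k=1$, existence when $m\geq4$ and $c<1$ is Corollary~4.4 of \citet{cs}. Let $k\geq2$. Cut any interval into $q\geq2$ equal cells. Their centres form a $\frac12$-grid in the sense of the Appendix. By Lemma~\ref{grid}, an NCNE exists whenever $q(k+1)\leq m\leq2qk$. Since $q(k-1)\geq k$, we have $(q+1)(k+1)\leq 2qk+1$. So these ranges cover every $m\geq2k+2$.

\medskip
(b) Place $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$ candidates at distance $h>0$ on either side of the median. Then $\rho=1/2$ and $V_1=V_2=(k-cl)/2$. So $w=V_1/\lceil m/2\rceil$ is positive and independent of $h$, and (iv) holds. Condition (ii) holds because $F(x^1)$ and $1-F(x^2)$ are less than $1/2\leq c/2$. Condition (iii) holds once $h$ is so small that $[x^1,x^2]$ has mass at most $w$.

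\medskip
(c) By Lemmas~\ref{grid} and \ref{logconcave}, an NCNE exists whenever $m$ lies in one of the ranges
\[
R_2=\Big[2k+2,\ 2\big\lfloor\tfrac{1+\sqrt5}{2}k\big\rfloor\Big],\qquad R_q=\big[q(k+1),\ q\lfloor\sqrt2\,k\rfloor\big]\quad(q\geq3).
\]
Put $d=\lfloor\sqrt2\,k\rfloor-k-1$. If $q\geq3$ and $qd\geq k$, then $R_q,R_{q+1},\ldots$ cover all integers from $q(k+1)$ onwards.

Let $k\geq20$. The upper end of $R_2$ exceeds $3.2k-2\geq3k+2$. Also $3d\geq k$: for $k=20$ we have $d=7$, and for $k\geq21$ we have $3d>1.24k-6>k-1$. So every $m\geq2k+2$ is covered.

For $5\leq k\leq19$, the following choices satisfy $qd\geq k$ and $q(k+1)\leq80$, so every $m\geq80$ is covered.
\[
\begin{array}{c|ccccc}
k & 5\text{--}7 & 8\text{--}9 & 10\text{--}12 & 13\text{--}14 & 15\text{--}19\\ \hline
d & 1 & 2 & 3 & 4 & \geq5\\
q & 7 & 5 & 4 & 4 & 4
\end{array}
\]

\medskip
(d) Write $m=q(k+1)+r$ with $0\leq r\leq k$, and take $m$ large enough that $q>k$. For $0\leq i\leq q$, start with $\eta_i=3/2$ for even $i$ and $\eta_i=k-1/2$ for odd $i$. Then adjust these numbers as follows.
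\begin{itemize}
\item If $k\geq3$, add $1$ to $\eta_i$ for each even $i$ with $2\leq i\leq r$, and add $1$ to $\eta_0$ if $r$ is odd.
\item If $k=2$, add $r$ to $\eta_0$.
\end{itemize}
The numbers $n_i=\eta_{i-1}+\eta_i$ are integers between $k+1$ and $k+3$, and they sum to $m$. Every $\eta_i$ is at most $k-1/2$, except $\eta_0$ when $k=2$ and $r>0$.

Let $\delta=(1-\gamma)/m$. For $\theta\in[0,1]$, define positions by
\[
F(x^1)=\gamma\theta+\eta_0\delta,\qquad F(x^{i+1})-F(x^i)=2\eta_i\delta\quad(1\leq i<q).
\]
Then $1-F(x^q)=\gamma(1-\theta)+\eta_q\delta$. The resulting $\rho\in[0,1]$ is continuous in $\theta$, so we can choose $\theta$ with $\theta=\rho$. Place $n_i$ candidates at $x^i$.

The density is uniformly continuous and bounded away from zero. So the gaps have length $O(1/m)$, and every window of gap $i$ has mass $(\eta_i+o(1))\delta$ as $m\to\infty$, uniformly over all gaps and windows. Since $k\gamma=cl$ and $\theta=\rho$, \eqref{big} gives $V_i=(kn_i+o(1))\delta$ for every $i$, including the ends. Hence $w=(k+o(1))\delta$.

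For large $m$, condition (iii) holds because $\eta_i\leq k-1/2$ for $i\geq1$. Condition (iv) holds because $(n_i+1)w-V_i=(k+o(1))\delta$. Condition (ii) reads
\[
\eta_0\delta\leq w+(c-\gamma)\rho,\qquad \eta_q\delta\leq w+(c-\gamma)(1-\rho).
\]
Both inequalities follow from $\eta_0,\eta_q\leq k-1/2$, except for the first when $k=2$ and $r>0$. In that case our hypothesis gives $l=1$ and $c-\gamma=c/2>0$. Moreover $F(x^1)\leq\gamma+o(1)$, so $\mu\leq(1+x^1)/2$ stays away from $1$ and $\rho$ stays away from $0$. As $\eta_0\delta\to0$, the first inequality again holds for large $m$.
\end{proof}

In the equilibria of part (d), $F(x^q)-F(x^1)$ tends to $1-cl/k$, so the bound in Corollary~\ref{structure}(c) is asymptotically sharp. Part (b) and Proposition~\ref{CNE} show that CNE and NCNE coexist for every electorate when $1\leq c<k/l$ and $m\geq2k+2$. With one vote of each sign they never coexist.

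The restrictions on the ballot in part (d) cannot be dropped, and part (c) needs some lower bound on $k$. Both facts follow from the next result, which applies for instance to the log-concave density proportional to $e^y$. For $c<1$ its first assertion is a case of Proposition~3.6 of \citet{bb}.

\begin{prop}\label{sharp}
Let $F$ have a continuous, strictly increasing density, and let $l\leq k$. If $k=1$, there is no NCNE. If $k=2$, and $l=2$ or $c=0$, there is no NCNE when $m\equiv2\pmod3$.
\end{prop}

\begin{proof}
Consider an NCNE. By \eqref{Egap}, $E$ is strictly increasing on each gap, so (iii) gives $E(x^{i+})<w$ for all $i<q$. By Corollary~\ref{structure}, $n_i<2k$ for $i<q$, and $n_q\leq2k$. For $k=1$ this contradicts $n_1\geq2$.

Let $k=2$, and suppose that an interior cluster consists of candidates $a,\ldots,b$ with $b\leq a+1$. In the notation of Lemma~\ref{block}, each of them scores $v=(A_2(a)+A_2(b))/2$. A small move to the left earns $A_2(a)$ in the limit, so $v\geq A_2(a)$. A small move to the right, to $t$, earns $F((t+x_{b+2})/2)-F((t+x_{b-2})/2)$. This is strictly increasing in $t$ and starts from $A_2(b)$, so $v>A_2(b)$, a contradiction. Hence $n_i=3$ for all $i<q$ and $n_q\in\{3,4\}$, so $m\not\equiv2\pmod3$.
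\end{proof}

It remains to see what happens without the assumption $l\leq k$.

\begin{thm}\label{more}
Let $l>k$ and $c>0$.
\begin{itemize}
\item[(a)] If $l=k+1$, then for any electorate an NCNE requires $m\leq2k+2+4k^2/c$.
\item[(b)] If $k=1$, $m\geq2l$ and $F$ is uniform, there is no NCNE.
\item[(c)] If $k\geq2$, $l\geq k+2$, $\frac23\leq c<k-1$ and $F$ is uniform, an NCNE exists for all sufficiently large $m$.
\end{itemize}
\end{thm}

\begin{proof}
(a) Consider an NCNE with $m>2l$. By Lemma~\ref{ends}, $n_1,n_q\geq l$. Call a candidate \emph{free} unless she belongs to an end cluster with exactly $l$ members. At least $m-2l$ candidates are free, and together they score at most $k$. So the lowest score $v$ of a free candidate satisfies $v\leq k/(m-2l)$.

When a free candidate moves, at least $l$ candidates remain at each of $x^1$ and $x^q$. Define $P_1^R$ as in the proof of Corollary~\ref{structure}. Moves to just right of $x^1$ give $0<P_1^R\leq v$. Moves to just left of $x^1$ give $F(x^1)-c\rho\leq v$, which is trivially true if $x^1=0$. Therefore
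\[
V_1\leq k\big(F(x^1)+P_1^R\big)-c(k+1)\rho\leq2kv-c\rho .
\]
Adding the symmetric inequality yields
\begin{equation}\label{sumends}
c+V_1+V_q\leq4kv .
\end{equation}

An end cluster with more than $l$ members has positive total score, since $v>0$. If $n_1=l$ and $q\geq3$, a member of cluster $1$ can move into $(x^{q-1},x^q)$. She then has at least $l$ candidates on each side and receives no negative votes, so $V_1\geq0$. The right end is symmetric. In all these cases \eqref{sumends} gives $c(m-2l)\leq4k^2$.

Up to symmetry, the remaining case is $q=2$, $n_1=l$ and $n_2=m-l>l$. Here $v\leq k/(m-l)$ and $V_2>0$. If a member of cluster $1$ joins cluster $2$, that cluster keeps its positive votes and loses a further $c\rho$ points. She thus earns $(V_2-c\rho)/(m-l+1)\geq-c/(m-l)$. Hence $V_1\geq-cl/(m-l)$, and \eqref{sumends} again gives $c(m-2l)\leq4k^2$.

\medskip
(b) Consider an NCNE. By Lemma~\ref{ends} and symmetry, we may assume $2\leq n_1\leq m/2\leq m-l$. By Lemma~\ref{block}, the score $v$ of a member of cluster $1$ is the average of
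\[
u_j=A_1(j)-c\big(1-A_{m-l}(j)\big),\qquad 1\leq j\leq n_1 .
\]
In this range $A_{m-l}(j)=z_{m-l,j}$ is nondecreasing in $j$. Also $A_1(1)=x^1$, $A_1(n_1)=(x^2-x^1)/2>0$, and $A_1(j)=0$ in between. So $u_j<u_{n_1}$ for $1<j<n_1$.

Small moves to the right give $v\geq u_{n_1}$. Small moves to the left give $v\geq u_1$; if $x^1=0$, this follows instead from $u_1<u_{n_1}$. Since $v$ is the average of the $u_j$, we must have $n_1=2$ and $v=u_2$. But $l\geq2$, so a move to $t\in(x^1,x^2)$ earns
\[
\frac{x^2-x^1}2-c\Big(1-\frac{t+x_{m-l+2}}2\Big)=u_2+\frac c2(t-x^1)>v,
\]
a contradiction.

\medskip
(c) Put $n=k+1$, $\mu_0=cn/(cn+k)$ and $p=k\mu_0/n=c(1-\mu_0)$. Choose $h$ with
\begin{equation}\label{h}
\max\Big\{\frac{\mu_0}n,\ \frac1{1+c}-\mu_0\Big\}<h<\frac p{1+c}.
\end{equation}
The two inequalities needed for this are $c<k-1$ and $c+\mu_0>1$. The latter holds because $c\geq2/3$ and $\mu_0>c/(1+c)\geq2/5$. Note that $h<\min\{\mu_0,1-\mu_0\}$.

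Place $n$ candidates at $x^1=\mu-h$ and $m-n$ candidates at $x^2=\mu+h$, where $\mu$ solves
\[
\frac{k\mu}n-c(1-\mu)=\frac{k-cl}m .
\]
As $m\to\infty$ we have $\mu\to\mu_0$, so both positions lie in $(0,1)$ for large $m$. Since $n\leq l$, the left side is the score of a member of cluster $1$. Hence every candidate scores $w=(k-cl)/m$, which tends to $0$.

A voter who prefers $x^2$ to a mover's new position $t$ ranks her among the last $k+2\leq l$. A voter who prefers either $x^1$ or $x^2$ to $t$ gives her no positive vote. This yields the following upper bounds on her score, where in the last row she comes from cluster $2$.
\[
\begin{array}{l|l|l}
\text{destination} & \text{bound} & \text{limit as } m\to\infty\\ \hline
t<x^1 & x^1-c(1-\mu) & \mu_0/n-h\\
x^1<t<x^2 & h-c(1-x^2) & (1+c)h-p\\
t>x^2 & 1-x^2-cx^2 & 1-(1+c)(\mu_0+h)\\
t=x^1 & k\mu/(n+1)-c(1-\mu) & -p/(n+1)
\end{array}
\]
By \eqref{h} all four limits are negative, so these moves are unprofitable for large $m$.

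Finally, suppose a member of cluster $1$ joins cluster $2$. The $k$ candidates left behind score $k\mu-kc(1-\mu)=nw+c(1-\mu)$ in total. The enlarged cluster therefore scores $(m-n)w-c(1-\mu)$. This is less than $(m-n+1)w$, because $w+c(1-\mu)=k\mu/n>0$. So this move is unprofitable too.
\end{proof}

Theorems~\ref{exist}(a) and \ref{more} together classify all pairs $(k,l)$.

\begin{cor}
Fix $k$ and $l$, and let $F$ be uniform. If $l\leq k$, or if $k\geq2$ and $l\geq k+2$, then there is a weight $c>0$ for which NCNE exist for all large $m$. For every other pair $(k,l)$ and every $c>0$, NCNE exist for only finitely many $m$.
\end{cor}

\textbf{Example.} Take six candidates, uniform voters, $k=2$ and $l=1$. By (i), an NCNE consists of two clusters of three. If they are placed symmetrically, at $x^1<1/2$ and $1-x^1$, then $w=(2-c)/6$ and (iv) holds. Conditions (iii) and (ii) become
\[
\frac{1+c}6\leq x^1\leq\frac{1+c}3 .
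\]
So symmetric NCNE exist exactly when $c<2$, and they approach the median as $c\to2$. By Proposition~\ref{CNE}, they coexist with CNE when $1/2\leq c<2$.

\section{Conclusion}
\label{conclusion}

For uniform voters, the threshold $c<1$ of Cahan and Slinko is the first case of the threshold $cl<k$, which applies whenever $l\leq k$ and $m\geq2k+2$. With one positive vote, existence is lost on strictly single-peaked electorates. With three or more and $l\leq k$, the same threshold holds in large fields for every positive continuous density. Negative votes keep their moderating effect throughout the range $l\leq k$, since the candidates always span less than a fraction $1-cl/k$ of the electorate.

Two questions remain open here. We do not know the best constants in Theorem~\ref{exist}(c), or whether for $k=3,4$ a single bound on $m$ serves all log-concave densities. For $l>k$ we have decided which ballots can support large fields of candidates with uniform voters, but we have not found the exact set of weights that do so.

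\section{Appendix}
\label{appendix}

The first lemma computes scores in the presence of ties. For $1\leq r<m$, put $z_{r,j}=(x_j+x_{j+r})/2$ if $1\leq j\leq m-r$. Put $z_{r,j}=0$ if $j\leq0$, and $z_{r,j}=1$ if $j>m-r$. Let
\[
A_r(j)=F(z_{r,j})-F(z_{r,j-r}).
\]

\begin{lemma}\label{block}
Under any rule $s=(k,l,c,m)$, the score of a candidate is the average of $A_k(j)-c(1-A_{m-l}(j))$ over the members $j$ of her cluster.
\end{lemma}

\begin{proof}
The points $z_{r,j}$ are nondecreasing in $j$. For $1\leq j\leq m-r+1$, a voter in $(z_{r,j-1},z_{r,j})$ is at least as close to each of $j,\ldots,j+r-1$ as to any other candidate. So this block fills her first $r$ places under some way of breaking ties. The number of these places that a cluster receives does not depend on how ties within clusters are broken. Candidate $j$ belongs to the block for the voters between $z_{r,j-r}$ and $z_{r,j}$, whose mass is $A_r(j)$. Now take $r=k$ and $r=m-l$, and divide the total of the cluster equally among its members.
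\end{proof}

For uniform voters, the next lemma follows from Lemma~3.3 of \citet{cms}.

\begin{lemma}\label{ends}
For any electorate and any rule $s=(k,l,c,m)$, an NCNE has $n_1,n_q\geq k+1$.
\end{lemma}

\begin{proof}
Suppose $n_1\leq k$, and move a candidate from $x^1$ to $t\in(x^1,x^2)$. Voters to the left of $(t+x^2)/2$ now rank her among their first $n_1\leq k$ and give her a full point. All other voters prefer $t$ to $x^1$, so they rank her at least as high as before. It remains to find a positive mass of voters from whom she gains.

If $n_1+k\leq m$, let $z=x_{n_1+k}$. Voters between $(x^1+z)/2$ and $(t+z)/2$ previously had at least $k$ candidates ahead of her, and now have at most $k-1$. If $n_1+k>m$, voters to the right of $\mu$ previously ranked her last with positive probability, and now rank her no lower than place $m-n_1+1\leq k$. In both cases the move is profitable. The argument for $n_q$ is symmetric.
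\end{proof}

The last two lemmata construct equilibria. The idea is to trim from the two tails of the electorate exactly those voters whose positive votes pay for the negative votes of the end clusters, and to divide the remainder equally.

Let $q\geq2$ and $0<\epsilon<1$. Given an interval $[\alpha,\beta]\subseteq[0,1]$ with $\alpha<\beta$, let $\alpha=b_0<\cdots<b_q=\beta$ cut it into $q$ \emph{cells} of equal mass $\Delta$. Points $x^1,\ldots,x^q$ form an \emph{$\epsilon$-grid} of $[\alpha,\beta]$ if
\begin{itemize}
\item $x^i\in[b_{i-1},b_i]$ for all $i$, and $x^i+x^{i+1}=2b_i$ for $i<q$;
\item the two \emph{flanks} $[\alpha,x^1]$ and $[x^q,\beta]$, and all windows, have mass at most $\epsilon\Delta$.
\end{itemize}
With $h_i=b_i-x^i$, the windows of gap $i$ are exactly the closed intervals of length $h_i$ that contain $b_i$. Each $x^i$ splits its cell into two parts of mass at most $\epsilon\Delta<\Delta$. So it lies in the interior of the cell, and the points of a grid are distinct.

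\begin{lemma}\label{grid}
Let $l\leq k$ and $cl<k$. Suppose that every nondegenerate closed subinterval of $[0,1]$ has an $\epsilon$-grid with $q$ points. Then an NCNE exists whenever $q(k+1)\leq m\leq q\lfloor k/\epsilon\rfloor$.
\end{lemma}

\begin{proof}
For $\theta\in[0,1]$, define $\alpha$ and $\beta$ by $F(\alpha)=\gamma\theta$ and $1-F(\beta)=\gamma(1-\theta)$. Then $\Delta=(1-\gamma)/q$, and the $b_i$ are continuous in $\theta$.

For fixed $\theta$, all the $x^i$ and $h_i$ are affine functions of $x^1$. The mass of each flank is monotone in $x^1$, and the largest mass of a window of gap $i$ is nondecreasing in $h_i$. So the values of $x^1$ that give an $\epsilon$-grid form an interval, which is nonempty by hypothesis. By the continuity of $F$, the set of admissible pairs $(\theta,x^1)$ is compact.

Assign to $\theta$ the set of values of $\rho=1-F((x^1+x^q)/2)$ over all these grids. This correspondence from $[0,1]$ to itself has a closed graph, and its values are nonempty compact intervals. By Kakutani's fixed point theorem, some $\theta$ has a grid with $\rho=\theta$.

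Distribute the candidates over this grid so that the cluster sizes differ by at most one. All sizes then lie between $k+1$ and $k/\epsilon$. By \eqref{big}, $V_1=k(\gamma\rho+\Delta)-cl\rho=k\Delta$, and likewise $V_i=k\Delta$ for every $i$. Hence $w=k\Delta/\max_in_i\geq\epsilon\Delta$, which gives condition (iii) of Theorem~\ref{char}. Condition (iv) holds because $n_i+1\geq\max_jn_j$. Finally, $F(x^1)\leq\gamma\rho+\epsilon\Delta\leq c\rho+w$, and similarly at the right end, which is (ii).
\end{proof}

\begin{lemma}\label{logconcave}
Let $F$ have a log-concave density. Then every nondegenerate interval $[\alpha,\beta]\subseteq[0,1]$ has a $\frac{\sqrt5-1}2$-grid with two points, and a $\frac1{\sqrt2}$-grid with $q$ points for every $q\geq3$.
\end{lemma}

\begin{proof}
Let $g$ be the density restricted to $[\alpha,\beta]$ and scaled so that each cell has mass $1$. We may take $g$ continuous on $[\alpha,\beta]$, and it is positive in the interior. Let $G(y)$ and $S(y)=q-G(y)$ be the $g$-masses to the left and to the right of $y$. Both functions are log-concave on the real line \citep{prekopa}.

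\medskip
\emph{Two points.} Let $\epsilon=(\sqrt5-1)/2$, so that $1/(1+\epsilon)=\epsilon$. Put $\lambda=g(b_1)$. The tangents to $\log G$ and $\log S$ at $b_1$ give $G(b_1+z)\leq e^{\lambda z}$ and $S(b_1+z)\leq e^{-\lambda z}$ for all real $z$. Choose $h$ with $e^{\lambda h}=1+\epsilon$, and take $x^1=b_1-h$ and $x^2=b_1+h$.

Both $S(x^1)$ and $G(x^2)$ are at most $1+\epsilon<2$, so the two points lie in $(\alpha,\beta)$. Each flank has mass at most $e^{-\lambda h}=\epsilon$. A window $[b_1-y,b_1+z]$, where $y,z\geq0$ and $y+z=h$, has mass at most
\[
(e^{\lambda y}-1)+(e^{\lambda z}-1)\leq e^{\lambda h}-1=\epsilon .
\]

\medskip
\emph{Three or more points: the construction.} The function $\varphi=g\circ G^{-1}$ is concave on $(0,q)$, because its right derivative is the right derivative of $\log g$ composed with $G^{-1}$. Hence $\psi=1/\varphi$ is convex, and the cell lengths
\[
L_i=b_i-b_{i-1}=\int_{i-1}^i\psi(u)\,du
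\]
form a convex sequence. Choose a shortest cell $r$, put $x^r$ at its centre, and define the other points by $x^i+x^{i+1}=2b_i$. We examine the points to the right of $x^r$; those to the left are treated symmetrically.

We claim that
\begin{equation}\label{halves}
L_i/2\leq h_i\leq L_{i+1}/2\qquad(r\leq i<q).
\end{equation}
This is clear for $i=r$. If it holds for some $i<q-1$, then $h_{i+1}=L_{i+1}-h_i$ lies between $L_{i+1}/2$ and $L_{i+1}-L_i/2$. The latter is at most $L_{i+2}/2$ by convexity, which proves the claim. In particular, every point lies in its cell.

Let $r<i\leq q$ and put $j=S(b_{i-1})\geq1$, so that $S(b_{i-2})=j+1$. By \eqref{halves}, $x^i\geq b_{i-1}+L_{i-1}/2$. The concavity of $\log S$ therefore gives $S(x^i)\leq j\sigma$, where $\sigma=\sqrt{j/(j+1)}\geq1/\sqrt2$. So the mass of $[x^i,b_i]$ is at most
\begin{equation}\label{outer}
j\sigma-(j-1)=1-\frac{\sigma^2}{1+\sigma}\leq\frac1{\sqrt2}.
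\end{equation}
If $r<q$, the case $i=q$ bounds the right flank.

Now let $r<i<q$. The function $\psi(u+1)-\psi(u)$ is nondecreasing, and its integral over $[i-2,i-1]$ is $L_i-L_{i-1}\geq0$. Hence $\psi(i)\geq\psi(i-1)$, that is, $g(b_i)\leq g(b_{i-1})$. By log-concavity, $g\geq g(b_i)$ on cell $i$, and $g\leq g(b_i)$ to the right of it. So $[x^i,b_i]$ is a heaviest window of gap $i$, and \eqref{outer} bounds all windows of that gap.

If $r=1$, the log-concavity of $S$ gives $S(x^1)\geq\sqrt{q(q-1)}$. The left flank then has mass at most
\begin{equation}\label{flank}
q-\sqrt{q(q-1)}\leq3-\sqrt6<0.6 .
\end{equation}
The case $r=q$ is symmetric. Only the windows of the gaps adjacent to $x^r$ remain, and these have length $L_r/2$. Let $g$ attain its maximum $g^*$ at $y^*$, and put $u=G(y^*)$.

\medskip
\emph{Case 1: $y^*\in[b_1,b_{q-1}]$.} Then $u\in[i-1,i]$ for some $i$ with $2\leq i\leq q-1$. As $\varphi$ is concave and positive, $\varphi(v)\geq g^*v/u$ for $v\leq u$, and $\varphi(v)\geq g^*(q-v)/(q-u)$ for $v\geq u$. Therefore
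\[
g^*L_i\leq u\log\frac u{i-1}+(q-u)\log\frac{q-u}{q-i}.
\]
The right side is convex in $u$. At each end of $[i-1,i]$ it has the form $n\log\frac n{n-1}$ with $n\geq2$, which is at most $2\log2$. Since $L_r\leq L_i$, an interval of length $L_r/2$ has mass at most $\log2<1/\sqrt2$. So the points form a grid.

\medskip
\emph{Case 2: $y^*\notin[b_1,b_{q-1}]$.} By symmetry, assume $y^*<b_1$, so that $u<1$. Here we apply the construction to a modified density. Put $\tilde\alpha=y^*-u/g^*\geq\alpha$. Let $\tilde g$ equal $g^*$ on $[\tilde\alpha,y^*]$ and $g$ on $[y^*,\beta]$. Then $\tilde g$ is log-concave and nonincreasing, with total mass $q$ and the same boundaries $b_1,\ldots,b_q$. Moreover $g\leq\tilde g$ on $[\tilde\alpha,\beta]$.

For $\tilde g$ we may take $r=1$. Since $\tilde g$ is nonincreasing, no window of gap $1$ is heavier than the right half of cell $1$, whose $\tilde g$-mass is at most $1/2$. So all windows and the right flank have $\tilde g$-mass, and hence $g$-mass, at most $1/\sqrt2$.

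It remains to bound the left flank under $g$, whose mass is $G(x^1)$. Let $p$ be the $\tilde g$-mass of $[\tilde\alpha,x^1]$. By \eqref{flank}, $p<0.6$. If $x^1\geq y^*$, then $G(x^1)=p$. Otherwise $p<u<1$ and $y^*-x^1=(u-p)/g^*$. The tangent to $\log G$ at $y^*$ then gives
\[
G(x^1)\leq u\,e^{p/u-1}\leq e^{p-1}<e^{-0.4}<\frac1{\sqrt2},
\]
where the second inequality holds because $ue^{p/u}$ is increasing for $u\geq p$.
\end{proof}

\end{document}
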